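# Dynamic Resource Allocation on Random Instances: Vertex Rounding, Integrality Gap, and Exact Solution

Claude

*Autonomous unpublished manuscript*

## Abstract

We analyze the random instances on which Farias and Van Roy tested their algorithms for allocating $M$ types of resources among $N$ activities over $T$ periods. The numbers of resource types, states and tasks are fixed, and $N\to\infty$. When $MT/N\to\lambda\in(0,\infty)$, the fraction of the LP value retained by their optimal vertex algorithm converges in probability to $e^{-\lambda/2}$. For $3\le T\le \exp(N^{1/10})$, with high probability, the integrality gap in average utility is $O(\ln^2(NT)/N^2)$, and an exactly optimal solution can be found with one linear program and $(NT)^{O(1)}$ arithmetic operations. The gap bound is tight when $T$ tends to infinity and is polynomially bounded in $N$.

## 1 Introduction

In the dynamic resource allocation (DRA) problem of Farias and Van Roy [9], $N$ activities share $M$ types of resources over $T$ periods. Each activity follows a path in its own graph, and the aim is to maximize average utility without exceeding a capacity in any period. The problem is NP-hard to approximate within any constant factor. The optimal vertex algorithm of [9] solves an LP relaxation and idles the activities left fractional, of which there are at most $MT$.

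The experiments in [9] use a random model, and their results contain a regularity that goes unremarked. All nine performance ratios reported for the optimal vertex algorithm lie within $0.014$ of $e^{-MT/(2N)}$. We ask where this curve comes from, and how much of the deterioration with the horizon is due to the problem itself.

We answer both questions for that model, with the numbers of resource types, states and tasks held fixed. First, the curve is a limit theorem as $MT/N$ tends to a positive constant. Half of the resource constraints bind, and the fractional decisions that they cause fall on the activities according to a Poisson law.

Second, almost none of the loss is necessary. For $3\le T\le\exp(N^{1/10})$, the integrality gap is $O(\ln^2(NT)/N^2)$ with high probability. We prove a matching lower bound for growing, polynomially bounded horizons. By comparison, the two guarantees of [9] give errors $O(MT/N)$ and $O(\sqrt{\ln(MT)/N})$ on these instances.

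Third, for the same range of $T$, the problem can with high probability be solved exactly in time polynomial in $N$ and $T$. The number $MT$ of coupling constraints may far exceed the number of activities. Earlier average-case results for random packing programs give polynomial time when the number of constraints is fixed [3, 5, 7]. Our main new step is to show that an optimal solution stays close to the LP solution *in every period*, and not merely on average.

Section 2 describes the model and related work. Section 3 determines the LP prices. Section 4 proves the limit law. Section 5 bounds the gap and gives the exact algorithm, and Section 6 proves the lower bound. Section 7 compares the limit law with the experiments. Section 8 extends the results of Section 5 to other graphs and capacities.

## 2 Problem Formulation

Fix integers $M\ge1$ and $S\ge A\ge2$, the numbers of resource types, states and tasks. Following Section 8.1 of [9], we generate the $N$ activity graphs independently. Each starts from a single state, which we may call state 1. In each period, every reachable state draws $k$ uniformly from $\{1,\dots,A\}$ and sends edges to $k$ distinct, uniformly random states.

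Each edge $e$ has a utility $u_e$, uniform on $[0,1]$, and a consumption vector $r_e$, uniform on $[0,1]^M$. All these draws are independent. In each period the capacity vector is $R=(N/2,\dots,N/2)$. We write $E_t$ for the set of all period-$t$ edges. Each activity contributes at most $SA$ of them.

The generated graphs have no idling edges. An activity therefore either follows a trajectory of $T$ edges or is idle throughout, as the integer programs of [9] permit. Let $z^*_{\rm DRA}$ be the largest feasible total utility, divided by $NT$. Let $z^*_{\rm TLP}$ be the value of the trajectory LP, in which each activity may use a mixture of trajectories of total weight at most one. The optimal vertex algorithm takes an optimal vertex of this LP and idles every fractional activity. Its value is $\tilde z_{\rm TLP}$.

Throughout we assume
$$3\le T\le \exp(N^{1/10}),\qquad\text{and put}\qquad \Lambda=\ln(NT).$$
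An event holds *with high probability* (whp) if its probability tends to one as $N\to\infty$, uniformly in $T$. The letters $c,C$ denote positive constants that depend only on $M,S,A$ and may change from line to line. Running times count arithmetic operations on the data at unit cost.

The closest earlier work concerns static random programs with $n$ variables and $m$ constraints. For the knapsack problem, the gap bound $O(\ln^2n/n)$ is due to Lueker [11], and an exact algorithm to Goldberg and Marchetti-Spaccamela [10]. Dyer and Frieze treated fixed $m$ [7] and generalized assignment [8]. For several distributions, Borst et al. [2, 3] obtained gaps $\mathrm{poly}(m)\ln^2n/n$. With the argument of Dey, Dubey and Molinaro [5], these give branch-and-bound trees of size $n^{\mathrm{poly}(m)}$. Dey, Molinaro and Xu [6] extended the analysis to two-stage programs, whose blocks are linked by common first-stage variables. In our problem the blocks form a chain in time. The number of solutions within the total gap, which these methods bound, then gives only an estimate exponential in $T$.

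We borrow several ideas. Repairing an LP solution with columns of small reduced cost, after conditioning on the LP optimum, comes from [7, 11]. Lemma 8 adapts the subset-sum arguments of [4, 12]. The density estimates in Lemmas 5 and 7 follow the style of [1]. Lemma 11 is a discrete form of the hole-filling argument of elliptic regularity theory [13].

## 3 The LP Relaxation

### 3.1 Segments

Call period $t$ a *bottleneck* of an activity if all its period-$t$ edges end at state 1. Whatever the past, this has conditional probability at least $\pi=(SA)^{-S}$. Cutting after each bottleneck divides an activity into *segments*. We identify a segment $s$ with its set of periods when writing $t\in s$ or $s\subseteq I$. Its length is $\ell_s$, and $\ell_e$ is the length of the segment containing $e$. A *schedule* is a choice of one path in every segment, whether or not it respects the capacities.

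A segment is *trivial* if it has a single edge. It is a *fork* if it has exactly two paths and they are edge-disjoint. We group the periods into *blocks* $\{1,2\},\{3,4\},\dots$, the last being a singleton if $T$ is odd.

**Lemma 1.** *There is $L=C\Lambda$ such that whp:*

*(a) every segment has length at most $L$;*

*(b) $\sum_{s\ni t}\ell_s^3\le CN$ for every $t$;*

*(c) every period carries at least $cN$ trivial segments, and every block is the period set of at least $cN$ forks.*

**Proof:** The segment of a given activity containing $t$ has length at least $\ell$ with probability at most $\ell(1-\pi)^{\ell-1}$. A union bound gives (a). Hoeffding's inequality for the variables $\min(\ell_s,L)^3$ gives (b), since $N/L^6\gg\Lambda$. Each activity supplies a trivial segment in a given period, or a fork on a given block, with probability at least $\pi^2/A$. The Chernoff bound gives (c). □

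Call graphs with these properties *regular*. Except in Section 4.2, we fix regular graphs and take probabilities over the edge data alone. All estimates are uniform over regular graphs.

### 3.2 Nondegeneracy

For a flow or a schedule $\phi$, let $y_t(\phi)=\sum_{e\in E_t}r_e\phi_e$ be its load in period $t$, and let $u(\phi)$ be its total utility. We first study the relaxation without idling:
$$\max\ u(\phi)\quad\text{s.t.}\quad \phi\text{ is a unit flow in every segment},\quad y_t(\phi)\le R\quad\forall t. \tag{LP}$$

At prices $q\in\mathbb R_+^{MT}$, an edge $e\in E_t$ has weight $u_e-q_t\cdot r_e$. Let $V_s(q)$ be the weight of a best path in $s$. The dual of (LP) minimizes
$$g(q)=\sum_sV_s(q)+\sum_t q_t\cdot R.$$
The *reduced cost* of a path in $s$ is $V_s(q)$ minus its weight. If the paths of a schedule $\sigma$ have reduced costs $\Delta_s(\sigma)$, then
$$g(q)-u(\sigma)=\sum_s\Delta_s(\sigma)+\sum_t q_t\cdot(R-y_t(\sigma)). \tag{1}$$

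**Lemma 2.** *Almost surely, if (LP) is feasible, it has a unique optimal flow $\phi$ and unique optimal prices $p$. Let $d_s$ be the dimension of the smallest face of the flow polytope of $s$ that contains $\phi$. Then $\sum_sd_s$ equals the number of tight resource constraints, and $\sum_{s\subseteq I}d_s\le M|I|$ for every interval $I$. The same holds after deleting a fixed set of edges that leaves a path in every segment.*

**Proof:** The utilities have a density and are independent of the feasible polytope, so $\phi$ is unique and is a vertex. Hence no nonzero direction within the faces of the segments $s\subseteq I$ preserves all tight constraints in $I$. Thus $\sum_{s\subseteq I}d_s$ is at most the number of those constraints.

Adding one vector to the consumption of all period-$t$ edges of one activity is equivalent to shifting the capacity in period $t$. By Fubini's theorem, it suffices to prove the remaining claims for fixed data and almost every right-hand side in $\mathbb R^{MT}$. The optimal value is concave in the right-hand side, so it is differentiable almost everywhere on its domain. This gives uniqueness of $p$. Also, for almost every right-hand side, no face of dimension less than $k$ of the product of flow polytopes contains a point at which $k$ resource constraints are tight. □

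From now on, $\phi$ and $p$ denote these optima. An edge is *used* if $\phi_e>0$, and a segment is *fractional* if $d_s>0$. A path of used edges has reduced cost zero at $p$. By Lemma 2, at most $2ML$ fractional segments meet any one period.

### 3.3 Prices

Put $\xi_e=r_e-(\frac12,\dots,\frac12)$. Let $Y_t$ be the sum of $\xi_e$ over the period-$t$ edges of the best paths at zero prices. Those paths do not depend on consumption. The coordinates $Y_{m,t}$ are therefore independent, and each is a sum of $N$ independent uniform variables on $[-\frac12,\frac12]$.

**Lemma 3.** *There are $\varepsilon=C\sqrt{\Lambda/N}$ and numbers $\kappa_t\in[cN,CN]$, depending only on the graphs, such that whp (LP) is feasible, $p$ is the unique minimizer of $g$ on $[0,\varepsilon]^{MT}$, and for all $m,t$,*
$$y_{m,t}(\phi)-\frac N2=Y_{m,t}-\kappa_tp_{m,t}+O(N^{1/3}),\qquad p_{m,t}=\frac{Y_{m,t}^+}{\kappa_t}+O(N^{-2/3}). \tag{2}$$

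**Proof:** Centering does not change which paths are best, so in this proof we use the weights $w_e(q)=u_e-q_t\cdot\xi_e$. Let $\tau_e(q)$ be the best weight of a path avoiding $e$, minus the best weight of a path through $e$ with $w_e$ omitted. It is $-\infty$ if $e$ is unavoidable. Every best path uses $e$ if $w_e>\tau_e$, and none does if $w_e<\tau_e$. We use three facts.

- The threshold $\tau_e(q)$ is independent of $(u_e,r_e)$.
- Both $\tau_e$ and $w_e-\tau_e$ are $M\ell_e$-Lipschitz in $q$ for the maximum norm, when finite.
- $P[\tau_e(q)\in J]\le SA|J|$ for every bounded interval $J$. Indeed, $\tau_e=\max_{e'}(u_{e'}+b_{e'})$, where $e'$ ranges over the other period-$t$ edges of the segment and the $b_{e'}$ do not involve period-$t$ utilities.

Fix $q\in[0,\varepsilon]^{MT}$. Let $X_t(q)$ be the sum of $\xi_e$ over the period-$t$ edges of the best paths at $q$. Given the data of all other edges, the expectation of $\xi_e\mathbf 1\{w_e>\tau_e\}$ is always $O(\varepsilon)$. It equals $-q_t/12$ if $\tau_e(q)\in[M\varepsilon,1-M\varepsilon]$, and zero if $\tau_e(q)\notin[-M\varepsilon,1+M\varepsilon]$. So it equals $-(q_t/12)\mathbf 1\{\tau_e(0)\in[0,1]\}$ unless $\tau_e(0)$ is within $2M\ell_e\varepsilon$ of $0$ or $1$. Summing and using Lemma 1(b),
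$$E[X_t(q)]=-\kappa_tq_t+O(N\varepsilon^2),\qquad \kappa_t=\frac1{12}\sum_{e\in E_t}P[\tau_e(0)\in[0,1]].$$
For an edge of a fork on the block containing $t$, this probability is at least $2/3$. Hence $cN\le\kappa_t\le CN$. Note that $N\varepsilon^2=O(\Lambda)$.

The difference $X_t(q)-Y_t$ is a sum of $N$ independent bounded terms, one for each $s\ni t$. The term for $s$ is nonzero with probability $O(\ell_s\varepsilon)$. The total variance is thus $O(\sqrt{N\Lambda})$. By Bernstein's inequality, the sum is within $N^{1/3}$ of its mean except with probability $\exp(-cN^{7/60})$.

The expected number of edges $e\in E_t$ with $|w_e(q)-\tau_e(q)|\le M\ell_e/N$ is $O(1)$. So, with the same exceptional probability, at most $N^{1/3}$ segments contain such an edge. In every other segment, the period-$t$ edge of a best path does not change when $q$ moves by at most $1/N$.

Only $2ML$ coordinates of $q$ matter in period $t$. A grid of mesh $1/N$ in these coordinates has $\exp(O(N^{1/10}\ln N))$ points. A union bound over the grid and over $t$ gives the following whp. For every $q\in[0,\varepsilon]^{MT}$ and every flow on paths that are best at $q$, the load minus $R$ equals $Y_t-\kappa_tq_t+O(N^{1/3})$. By Hoeffding's inequality, we also have $\max|Y_{m,t}|\le\sqrt{N\Lambda}$ whp.

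Now let $q$ minimize $g$ on the box. The optimality conditions provide a flow on best paths whose load minus capacity is nonpositive where $q_{m,t}=0$, zero where $0<q_{m,t}<\varepsilon$, and nonnegative where $q_{m,t}=\varepsilon$. If the constant in $\varepsilon$ is large, the last case is impossible. The flow is then feasible and complementary to $q$, so this pair is $(\phi,p)$. This proves the first formula in (2). The second follows by considering $p_{m,t}>0$ and $p_{m,t}=0$ separately. □

**Lemma 4.** *Whp, $NTz^*_{\rm TLP}=g(p)$, and every optimal solution of the trajectory LP induces the flow $\phi$. Moreover, every feasible solution that idles an activity has total utility at most $g(p)-TN^{-2/5}/2$.*

**Proof:** Fix one trajectory in each activity. Its utility is at most $TN^{-2/5}$ with probability at most $(eN^{-2/5})^T=o(1/N)$, because $T\ge3$. Also $M\varepsilon=o(N^{-2/5})$. So whp every activity has a trajectory of weight at least $TN^{-2/5}/2$ at prices $p$. By weak duality, a solution that idles fractions $\iota_n$ of the activities has utility at most $g(p)-\sum_n\iota_nTN^{-2/5}/2$. □

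## 4 The Optimal Vertex Algorithm

In this section $MT/N\to\lambda\in(0,\infty)$, so that $L=O(\ln N)$.

### 4.1 The Number of Fractional Segments

**Lemma 5.** *The number $K$ of fractional segments satisfies $K/N\to\lambda/2$ in probability.*

**Proof:** By (2), constraint $(m,t)$ is tight if $Y_{m,t}>CN^{1/3}$ and slack if $Y_{m,t}<-CN^{1/3}$. By the central limit theorem, each event has probability tending to $1/2$. Independence and Lemma 2 give $\sum_sd_s=(\frac12+o(1))MT$ whp. It remains to show that segments with $d_s\ge2$ contribute $o(T)$ to this sum.

Define prices $\hat p^s$ by the formula $Y^+_{m,t}/\kappa_t$, with the terms of segment $s$ omitted from $Y$. They are independent of the data of $s$. On the event of Lemma 3, they are within $O(N^{-2/3})$ of $p$. If $d_s\ge2$, then $s$ has three best paths at $p$. At $\hat p^s$ these are within $\eta=CLN^{-2/3}$ of the best weight.

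For any three distinct paths there are two edges $e,e'$ on which they have three different incidence patterns in $\{0,1\}^2$. Fix $e,e'$ and the three patterns, and condition on everything except $u_e$ and $u_{e'}$. The best weight among paths with pattern $(i,j)$ has the form $b_{ij}+iu_e+ju_{e'}$. For three of these values to be within $\eta$ of one another, each of $u_e,u_{e'}$ must lie in a prescribed interval of length $2\eta$.

Thus the probability that $d_s\ge2$ and the event of Lemma 3 holds is $O(L^2\eta^2)$. There are at most $NT$ segments, and $d_s\le SAL$. Their expected contribution is $O(TL^5N^{-1/3})=o(T)$. □

### 4.2 Their Distribution among Activities

We now use the randomness of the graphs. An activity is a concatenation of independently generated segments, and the law of a segment depends only on its starting period. Condition on the unordered collection of all segments, with their data. Every way of assembling them into activities then has the same likelihood. So the segments ending at $t$ are matched to those starting at $t+1$ by a uniform bijection, independently for each $t$. The initial segments are assigned uniformly to the activities. The program (LP) depends only on the collection.

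**Lemma 6.** *The fraction of activities with no fractional segment converges in probability to $e^{-\lambda/2}$.*

**Proof:** At least $cN$ segments start in each period, whp. Given which activities they belong to, their lengths are independent with a common law. By Hoeffding's inequality applied to each length up to $L$, whp their empirical law is within $N^{-1/3}$ of the true law in total variation, for every period. Fix a sequence of regular collections with this property, satisfying Lemma 2, and with $K/N\to\lambda/2$.

Follow activities $1,\dots,k$, where $k\in\{1,2\}$. Their current segments form a time-inhomogeneous Markov chain. Its transitions preserve the uniform law on $k$-tuples of distinct segments containing the current period.

Run two copies of the chain independently from arbitrary states, and merge them once all $2k$ current segments end simultaneously. The initial segments end within $L$ periods. Over $O(\ln N)$ periods, the lengths of the subsequent segments can be coupled with those of $2k$ independent true bottleneck processes, with failure probability $O(N^{-1/3}\ln N)$. In the true processes, each period is a common bottleneck with conditional probability at least $\pi^{2k}$. So the copies merge within $O(\ln N)$ periods except with probability $N^{-1/4}$. Repeating this five times shows that after $h=O(\ln N)$ periods the chain is within $N^{-5/4}$ of uniform, from any state.

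Let $X$ be the number of fractional segments in the $k$ activities. Its $i$th factorial moment is the sum, over ordered $i$-tuples of distinct fractional segments, of the probability that all belong to these activities. Each term is $O(N^{-i})$, since every segment is drawn from at least $cN$ candidates. By Lemma 2, only $O(K^{i-1}(h+L))$ tuples have two starting periods within $h$ of each other. Every other tuple contributes $(1+o(1))(k/N)^i$.

The factorial moments therefore tend to $(k\lambda/2)^i$. So $X$ is asymptotically Poisson, and $P[X=0]\to e^{-k\lambda/2}$. The cases $k=1,2$ show that the fraction in question has mean tending to $e^{-\lambda/2}$ and variance tending to zero. □

It remains to pass from activities to utility. Let $U_n$ be the largest utility of a trajectory of activity $n$. Its mean is at least $T/2$. Imagine that unreachable states also draw edges, and resample all draws of one period. Then $U_n$ changes by at most the distance between the nearest earlier and later periods in which every state sends a single edge to state 1, or the ends of the horizon. This distance has bounded second moment, so the Efron–Stein inequality gives $\operatorname{Var}U_n=O(T)$.

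Under $\phi$, activity $n$ earns between $U_n-MT\varepsilon$ and $U_n$. Hence the total absolute deviation of these earnings from the common value $E[U_1]$ is $o(NT)$ whp. By Lemma 4, the optimal vertex algorithm retains exactly the activities counted in Lemma 6. We have proved the following.

**Theorem 1.** *If $M,S,A$ are fixed and $MT/N\to\lambda\in(0,\infty)$, then*
$$\tilde z_{\rm TLP}/z^*_{\rm TLP}\longrightarrow e^{-\lambda/2}\quad\text{in probability.}$$

## 5 An Exact Algorithm

Lemmas 7–11 use the capacities only through the condition that (LP) is feasible and $\|p\|_\infty\le\bar p$, for a constant $\bar p\ge1$. In these lemmas, "whp" means that the probability that this condition holds and the conclusion fails tends to zero. Constants may depend on $\bar p$. In our model, Lemma 3 allows $\bar p=1$. Reduced costs are taken at $p$.

### 5.1 Cheap Deviations Are Few

Let $\Delta(e)$ be the least reduced cost of a path through $e$. A *deviation* in period $t$ is a possibly empty set $F\subseteq E_t$ of unused edges from distinct activities. Define
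$$\operatorname{cost}(F)=\sum_{e\in F}\frac{\Delta(e)}{\ell_e^3},\qquad Z_t(\beta)=\sum_Fe^{-\beta\operatorname{cost}(F)},$$
where the sum is over deviations in period $t$. Put $Z_t=1$ if (LP) is infeasible.

**Lemma 7.** *For all $\beta>0$ we have $E[Z_t(\beta)]\le e^{CN/\beta}$. Whp, for every $t$ and $x\ge0$, at most $\exp(C(\sqrt{Nx}+\Lambda))$ deviations in period $t$ have cost at most $x$, and every deviation satisfies*
$$|F|^2\le C\left(N\operatorname{cost}(F)+\Lambda^2\right). \tag{3}$$

**Proof:** Fix a set $F\subseteq E_t$ of avoidable edges from distinct activities. If all are unused, then $(\phi,p)$ is also optimal for the program with $F$ deleted. By Lemma 2, $p$ then equals the price vector of that program, which does not depend on the data of $F$. Each segment also has a best path avoiding $F$.

On this event, therefore, $\Delta(e)=\theta_e-u_e\ge0$ for $e\in F$, where the $\theta_e$ do not depend on the utilities in $F$. Integrating over those utilities, the expected contribution of $F$ to $Z_t(\beta)$ is at most $\prod_{e\in F}(\ell_e^3/\beta)$. By Lemma 1(b),
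$$E[Z_t(\beta)]\le\prod_{e\in E_t}(1+\ell_e^3/\beta)\le e^{CN/\beta}.$$

By Markov's inequality, whp $Z_t(N/i)\le(NT)^2e^{Ci}$ for all $t$ and all $i=1,\dots,N$. At most $e^{Nx/i}Z_t(N/i)$ deviations have cost at most $x$. For $x\le N$, take $i=\max(1,\lceil\sqrt{Nx}\rceil)$. For $x>N$, use the trivial count $(SA+1)^N$. Finally, all $2^{|F|}$ subsets of a deviation $F$ are deviations of no greater cost, which gives (3). □

### 5.2 Repairing Loads

**Lemma 8.** *Fix a dimension $d$ and $\delta\in(0,1]$. There is a constant $C_1=C_1(d,\delta)$ with the following property for large $N$. Let $k\ge\Lambda$ be an integer, and draw $C_1k$ independent uniform vectors from $[-\delta,\delta]^d$. With probability at least $1-(NT)^{-2}$, every $v$ with $\|v\|_\infty\le k$ is within $1/N$ of a subset sum in the maximum norm.*

**Proof:** Let $Q=[-\delta/2,\delta/2]^d$, and split the vectors into two halves. By the Chernoff bound, except with probability $(NT)^{-3}$, the first half contains $\lceil4k/\delta\rceil$ vectors of each sign pattern whose coordinates all have modulus in $[\delta/4,\delta/2]$. Subtracting one whose signs match those of $v$ replaces each $|v_j|$ by at most $\max(|v_j|-\delta/4,\delta/2)$. Repeating this brings $v$ into $Q$.

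Let $X_1,X_2,\dots$ be the second half. Put
$$Q_0=\left[-\tfrac1{2N},\tfrac1{2N}\right]^d,\qquad Q_i=Q_{i-1}\cup\big((Q_{i-1}+X_i)\cap Q\big).$$
Every point of $Q_i$ is within $1/(2N)$ of a subset sum. Let $a$ be the fraction of $Q$ occupied by $Q_{i-1}$. Since $Q-Q=[-\delta,\delta]^d$, the next step increases this fraction by $2^{-d}a(1-a)$ in conditional expectation. The increase never exceeds $\min(a,1-a)\le2a(1-a)$.

So, with conditional probability at least $2^{-d-2}$, the increase is at least $2^{-d-1}a(1-a)$. In that case the ratio $a/(1-a)$ grows by a factor of at least $1+2^{-d-1}$. The ratio starts above $N^{-d}$ and never decreases. After $O(\Lambda)$ steps, except with probability $(NT)^{-3}$, the uncovered part of $Q$ has volume less than $(2N)^{-d}$. Every point of $Q$ is then within $1/(2N)$ of a covered point. □

**Lemma 9.** *Whp, the following holds for every block $B$, every integer $k\in[\Lambda,cN]$, and every $v\in\mathbb R^{M|B|}$ with $\|v\|_\infty\le k$. There is a set of nonfractional forks on $B$ such that switching them to their unused paths changes the loads by a vector within $1/N$ of $v$, at total reduced cost at most $Ck^2/N$.*

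**Proof:** Let $D$ be the set of unused paths of nonfractional forks on $B$. For a fixed set $D_0$, the event that (LP) is feasible and $D=D_0$ is, up to a null set, the conjunction of two conditions:

1. The program with $D_0$ deleted is feasible, and its optimum uses both paths of every other fork on $B$.
2. At the prices of that program, each path in $D_0$ weighs no more than the other path of its fork.

This follows from duality and Lemma 2. The first condition does not involve the data of $D_0$. Condition on $D$ and on all data outside $D$, which determines $\phi$ and $p$. The data of the paths in $D$ are then independent. Each is uniform on the part of its unit cube where its reduced cost is nonnegative.

Call a path *central* if all its data lie in $[1/4,3/4]$. Whp each block has $cN$ forks with both paths central, and at most $2ML$ of these are fractional. So at least $cN$ nonfractional forks have a central used path. This last property is determined by the conditioning.

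Consider such a fork. Let $X\in\mathbb R^d$, $d=M|B|$, be the consumption of its unused path minus that of its used path. Let $\Delta$ be the reduced cost of the unused path. If $|B|=2$, let $b$ be the corresponding difference between the utilities of the second edges. The map from the data of the unused path to $(X,\Delta,b)$ preserves volume. Put $\delta=1/(24M\bar p)$. For $x\le1/12$, the box
$$X\in[-\delta,\delta]^d,\qquad 0\le\Delta\le x,\qquad |b|\le1/12$$
corresponds to data in the unit cube, because the used path is central and $|p\cdot X|\le1/12$. If $|B|=1$, omit $b$. The box therefore has conditional probability at least $(2\delta)^dx/6$. Given that the data fall in it, $X$ is uniform on $[-\delta,\delta]^d$.

Take $x=Ck/N$ with $C$ large. This is at most $1/12$ if the constant in $k\le cN$ is small. Except with probability $(NT)^{-2}$, at least $C_1k$ forks fall in their boxes. Apply Lemma 8 to the first $C_1k$ of them, whose reduced costs sum to at most $C_1kx$. A union bound over $B$ and $k$ completes the proof. □

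### 5.3 Optimal Schedules Are Locally Cheap

To compare schedules that may be infeasible, we charge a fine for each violated period. Define
$$\psi_t(\sigma)=\begin{cases}p_t\cdot(R-y_t(\sigma))&\text{if }y_t(\sigma)\le R,\\ N&\text{otherwise,}\end{cases}\qquad H(\sigma)=\sum_s\Delta_s(\sigma)+\sum_t\psi_t(\sigma).$$
By complementary slackness, the first case equals $p_t\cdot(y_t(\phi)-y_t(\sigma))$. Hence $0\le\psi_t\le M\bar pN$. By (1), $H(\sigma)=g(p)-u(\sigma)$ for feasible $\sigma$.

Let $\sigma^*$ minimize $H$ over all schedules, and write $\Delta_s,\psi_t$ for its terms. For an interval $I$, let $\partial I$ be the set of segments that meet $I$ without being contained in it.

**Lemma 10.** *There is a constant $C_2\ge1$ such that whp, for every interval $I$ that is a union of blocks,*
$$\sum_{s\subseteq I}\Delta_s+\sum_{t\in I}\psi_t\le C_2|I|\frac{\Lambda^2}{N}+C_2\sum_{s\in\partial I}\frac{\Delta_s}{\ell_s^2}. \tag{4}$$

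**Proof:** In every segment contained in $I$, replace the path of $\sigma^*$ by a path of used edges. Let $F_t$ be the set of unused period-$t$ edges that $\sigma^*$ traverses in segments of $\partial I$. For $t\in I$, each coordinate of the new load differs from $y_t(\phi)$ by at most $|F_t|+2ML$.

For a block $B\subseteq I$, put $k_B=\lceil\max_{t\in B}|F_t|+2ML+\Lambda+1\rceil$. If $k_B\le cN$, use Lemma 9 to move each load in $B$ into $[y_{m,t}(\phi)-2/N,\ y_{m,t}(\phi)]$. This costs at most $Ck_B^2/N$ in reduced costs and leaves $\psi_t=O(1/N)$ on $B$. If $k_B>cN$, do nothing, since then $\psi_t\le M\bar pN\le Ck_B^2/N$ already.

The only terms of $H$ that have changed are those on the left of (4). By minimality of $\sigma^*$ and by (3), that side is at most
$$C\sum_{B\subseteq I}\frac{k_B^2}{N}\le C\sum_{t\in I}\left(\frac{\Lambda^2}N+\operatorname{cost}(F_t)\right).$$
A segment $s\in\partial I$ contributes at most $\Delta_s/\ell_s^3$ to each of at most $\ell_s$ of these costs. □

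The last term of (4) prevents us from applying it to a single block. We remove it by averaging over intervals.

**Lemma 11.** *There is a constant $C_3$ such that whp, for every $t$,*
$$\sum_{s\ni t}\frac{\Delta_s}{\ell_s^3}+\psi_t\le C_3\frac{\Lambda^2}N.$$

**Proof:** Let $I_j$ be the union of the blocks at most $j$ positions from the block of $t$, so that $|I_j|\le4j+2$. Put $W=6C_2$. Let $J\ge0$ be a random integer with
$$P[J\ge j]=\omega_j=(1+j/W)^{-2}.$$
Then $E[J]\le W$.

Let $j_s$ be the least $j$ with $s\subseteq I_j$, so that $P[s\subseteq I_J]=\omega_{j_s}$. We can have $s\in\partial I_j$ only if $j_s-\ell_s\le j<j_s$. Therefore
$$P[s\in\partial I_J]\le\left((1+\ell_s/W)^2-1\right)\omega_{j_s}\le\frac{3\ell_s^2}{W}\,\omega_{j_s}.$$
Apply (4) to $I_J$ and take expectations over $J$. The boundary term is at most $\frac12\sum_s\omega_{j_s}\Delta_s$, and we move it to the left:
$$\frac12\sum_s\omega_{j_s}\Delta_s+\psi_t\le C_2(4W+2)\frac{\Lambda^2}N.$$
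If $s\ni t$, then $j_s\le\ell_s$, so $\omega_{j_s}\ge1/(4\ell_s^3)$. □

### 5.4 Task Assignment

Lemma 11 gives $\psi_t<N$ for every $t$. So $\sigma^*$ pays no fine, and it is a best feasible schedule. Taking $I=\{1,\dots,T\}$ in (4) gives
$$g(p)-u(\sigma^*)\le C_2T\Lambda^2/N.$$
Since $\Lambda^2/N=o(N^{-2/5})$, Lemma 4 shows that idling an activity is worse. Thus $\sigma^*$ is optimal for the DRA problem. The following algorithm finds a solution of the same value.

1. Solve (LP). Compute every $\Delta(e)$ by forward and backward longest-path recursions.
2. For each $t$, list the tuples $(e_1,\dots,e_N)$ of period-$t$ edges, one per activity, with $\sum_n\Delta(e_n)/\ell_{e_n}^3\le C_3\Lambda^2/N$. Discard those that exceed a capacity.
3. Join a tuple for period $t$ to one for period $t+1$ if their edges are consecutive in every activity. Return a path of maximum utility through the $T$ lists.

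By Lemma 11, the edges of $\sigma^*$ appear in every list. A tuple is determined by its unused edges, which form a deviation, and by its choices in at most $2ML$ fractional segments. By Lemma 7, each list has at most $(SA)^{2ML}e^{C\Lambda}=(NT)^{O(1)}$ entries before discarding.

Depth-first search generates a list in time polynomial in its length and $N$, because every partial tuple within the budget can be completed with edges of zero reduced cost. Step 3 is a longest-path computation in an acyclic graph of polynomial size. This establishes our main result.

**Theorem 2.** *Fix $M,S,A$, and let $3\le T\le\exp(N^{1/10})$. Whp,*
$$z^*_{\rm TLP}-z^*_{\rm DRA}\le C\,\frac{\ln^2(NT)}{N^2},$$
*and the algorithm returns an optimal solution of the DRA problem after solving one linear program with $O(NT)$ variables and performing at most $(NT)^C$ further operations.*

## 6 A Matching Lower Bound

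We show that there are too few cheap schedules for any of them to fill the binding constraints accurately. To make the slacks independent of the set of cheap schedules, we take prices from a slightly different instance.

**Theorem 3.** *Fix $M,S,A$ and $b>0$. If $T\to\infty$ and $T\le N^b$, then whp*
$$z^*_{\rm TLP}-z^*_{\rm DRA}\ge c\,\frac{\ln^2N}{N^2}.$$

**Proof:** Choose one trivial segment in each period, and let $\zeta_t$ be its consumption of resource 1. Form a second instance by replacing the $\zeta_t$ with independent copies $\zeta'_t$. In this proof, let $p$ and $p'$ be the lexicographically first minimizers on $[0,\varepsilon]^{MT}$ of the two dual functions $g$ and $g'$. They are always defined, and whp they are the optimal prices.

*The second prices are nearly optimal.* We have $g(q)-g'(q)=\sum_tq_{1,t}(\zeta'_t-\zeta_t)$ and $g'(p')\le g'(p)$. Hence
$$0\le g(p')-g(p)\le\sum_t(p'_{1,t}-p_{1,t})(\zeta'_t-\zeta_t).$$
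The right side has expectation $2\sum_tE[p_{1,t}(\zeta_t-\frac12)]$. Now $p$ is a symmetric function of the trivial segments in period $t$. So we may replace $\zeta_t$ by the average over these segments, which has standard deviation $O(N^{-1/2})$. The expectation is therefore $O(T\varepsilon/\sqrt N)=O(T\sqrt\Lambda/N)$. As $\Lambda\le(b+1)\ln N$, whp
$$g(p')-g(p)\le T\ln N/N. \tag{5}$$

*Cheap schedules are few.* Reduced costs at $p'$ are the same in both instances. Put $\gamma=\ln^2N/N$. For a small constant $\alpha>0$, call a schedule *cheap* if its reduced costs at $p'$ sum to at most $\alpha T\gamma$. Its unused edges, relative to the optimal flow of the second instance, form deviations $F_1,\dots,F_T$ of total cost at most $\alpha T\gamma$.

Given these deviations, the schedule is determined by a choice of one used outgoing edge at each node that has any. If node $v$ has $k_v\ge1$ such edges, then $\sum_v(k_v-1)=\sum_sd_s\le MT$. There are thus at most $2^{MT}$ choices. The number of cheap schedules is at most
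$$2^{MT}e^{\beta\alpha T\gamma}\prod_tZ_t(\beta),$$
with $Z_t$ taken in the second instance.

Set $\beta=N/(\sqrt\alpha\ln N)$. Lemma 7 and Markov's inequality give $E[(\ln Z_t-CN/\beta)^+]\le1$. So whp $\sum_t\ln Z_t\le C\sqrt\alpha\,T\ln N+T\sqrt{\ln N}$. For small enough $\alpha$, there are whp at most $N^{T/30}$ cheap schedules.

*Cheap schedules waste capacity.* By (2) and the central limit theorem, whp at least $T/4$ periods have $p'_{1,t}\ge N^{-3/5}$. Condition on the second instance. For a fixed schedule, the slacks of resource 1 in the first instance are independent, with densities at most one. The probability that $T/8$ or more of them lie in $[0,N^{-1/3}]$ is at most $2^TN^{-T/24}$.

By a union bound, whp this happens for no cheap schedule. Every feasible cheap schedule then has
$$\sum_tp'_t\cdot(R-y_t(\sigma))\ge\frac T8N^{-14/15}\ge\alpha T\gamma.$$
By (1), every feasible schedule, cheap or not, has utility at most $g(p')-\alpha T\gamma$. By (5), this is at most $g(p)-\alpha T\gamma/2$. Lemma 4 covers solutions that idle an activity. □

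## 7 Comparison with Computational Experience

The table compares Theorem 1 with the optimal vertex results in Table 1 of [9], where $N=100$, $S=10$ and $A=3$. No parameter has been fitted.

| $MT/N$ | $(M,T)$ | Ratios reported in [9] | $e^{-MT/(2N)}$ |
|---|---|---|---|
| 0.25 | (5,5) | 0.889 | 0.882 |
| 0.5 | (10,5), (5,10) | 0.774, 0.771 | 0.779 |
| 1 | (20,5), (10,10), (5,20) | 0.605, 0.620, 0.614 | 0.607 |
| 2 | (20,10), (10,20) | 0.380, 0.365 | 0.368 |
| 4 | (20,20) | 0.127 | 0.135 |

The agreement is better than our proof guarantees. The theorem holds $M$ fixed, and our constants depend on the very small number $(SA)^{-S}$. The exponent in Theorem 2 is also large, so we do not propose that algorithm as a practical method.

## 8 Other Graphs and Capacities

Section 5 needs neither random graphs nor the particular capacity $N/2$. If every activity must run, a strictly feasible schedule is enough.

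**Theorem 4.** *Fix $M,S,A$, $\eta>0$, and the constants in Lemma 1, and let $3\le T\le\exp(N^{1/10})$. Take any regular graphs and any capacity vectors $R_1,\dots,R_T$. Draw the edge data as in Section 2, and forbid idling. Except with probability $o(1)$, the following holds. If some schedule leaves slack at least $\eta N$ in every constraint, then the conclusions of Theorem 2 hold, with the value of (LP) divided by $NT$ in place of $z^*_{\rm TLP}$. The constants depend only on the fixed parameters.*

**Proof:** Lemma 2 holds for any capacities. By Section 5, it suffices to bound $\|p\|_\infty$ by a constant. Let $D_{s,t}$ be the consumption of $\phi$ minus that of the strictly feasible schedule, in segment $s$ and period $t$. Since $\phi$ uses best paths, and by complementary slackness,
$$\sum_{t\in s}p_t\cdot D_{s,t}\le\ell_s,\qquad\sum_{s\ni t}p_t\cdot D_{s,t}\ge\eta N\|p_t\|_1.$$

Fix $t_0$ and $W\ge1$. Put $\omega_t=e^{-|t-t_0|/W}$ and $\omega_s=\min_{t\in s}\omega_t$. Then $0\le\omega_t-\omega_s\le\omega_t\ell_s/W$ for $t\in s$. Writing $G=\sum_t\omega_t\|p_t\|_1$ and using Lemma 1(b),
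$$\eta NG\le\sum_s\omega_s\ell_s+\sum_t\omega_t\|p_t\|_1\sum_{s\ni t}\frac{\ell_s}W\le(2W+1)N+\frac{CN}WG.$$
With $W=\max(1,2C/\eta)$, we obtain $\|p_{t_0}\|_1\le G\le2(2W+1)/\eta$. □

All our results hold $M$ fixed. We leave open whether the limit law of Theorem 1 persists when $M$ and $T$ grow together, as the experiments suggest.
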